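# How many independent random walks are needed to learn the tail of the steps?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe the endpoints of $p$ independent random walks, each with $n$ standardized iid steps. For non-singular regularly varying steps with index $\alpha>2$, let $k_n$ be the expected total number of steps with modulus above $\sqrt{(\alpha-2)n\log n}$. Take any other non-singular step law with the same moments up to order $\alpha/2+1$ and a finite moment of order above $\alpha$. We prove that the total variation distance between the two samples is $1-e^{-k_n}+o(1)$. Hence the growth of $p$ required by the Fréchet limit theory of Mikosch and Yslas is a barrier for every statistical procedure. For steps that are bounded below and have Hall-type tails, we find the local minimax rate for estimating $\alpha$ when $k_n\to\infty$, with the exact constant when the bias is negligible. For lognormal- and Weibull-type steps that are bounded below, the shape parameter can be estimated consistently if and only if $\log p/\log n\to\infty$.

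## 1. Introduction

Let $X,X_1,X_2,\ldots$ be iid with distribution $F$ and tail $\overline F=1-F$, and put $S_n=X_1+\cdots+X_n$. We call $F$ *standardized* if it has mean 0 and variance 1. The data in this paper are $p=p_n$ independent copies
$$S_{n1},\ldots,S_{np}$$
of $S_n$, with joint law $P_F$. The steps themselves are not observed. All limits refer to $n\to\infty$.

Mikosch and Yslas [9] describe the extremes of this sample. If $p$ grows slowly, they behave like normal extremes. If $p$ grows fast, they behave like the extremes of the $np$ steps. For standardized regularly varying $F$ with index $\alpha>2$, the two cases are separated by means of
$$\gamma_n=\sqrt{(\alpha-2)\,n\log n},\qquad k_n=np\,\mathbb P(|X|>\gamma_n). \tag{1.1}$$
The Fréchet limit in [9, Theorem 4.14] requires the extremal scale of the $np$ steps to exceed $\gamma_n$. In [9, Section 4.5] the same approach gives consistency of the Hill estimator computed from $(S_{ni})$. The growth condition used there can be met exactly when $k_n\to\infty$.

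These conditions come from a method that uses only the largest observations. We ask whether a procedure using the whole sample could learn the tail from fewer walks. The answer is no in the Fréchet case and yes in the Gumbel case.

- **Testing.** Let $F$ be as above and non-singular. Let $G$ be non-singular, with the same moments up to order $\alpha/2+1$ and a finite moment of order above $\alpha$. Then
$$d_{TV}(P_F,P_G)=1-e^{-k_n}+o(1).$$
One can always choose $G$ with bounded support. For bounded $k_n$, a test based on $\max_i|S_{ni}|$ is asymptotically optimal.
- **Estimation.** Consider standardized steps that are bounded below, with $\overline F(x)=cx^{-\alpha}(1+O(x^{-\beta}))$, and assume $k_n\to\infty$. The local minimax rate for $\alpha$ around a non-singular law is
$$\max\big(k_n^{-1/2},\,(np)^{-\beta/(\alpha+2\beta)}\big).$$
If the second term is of smaller order than the first, the optimal asymptotic variance is $\alpha^2/k_n$. The sums then give the same accuracy as the individual steps above $\gamma_n$ would.
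- **The Gumbel case.** For standardized lognormal- or Weibull-type steps that are bounded below, the shape parameter can be estimated consistently if and only if $p$ grows faster than every power of $n$. This includes sequences $(p_n)$ for which the extremes still have the normal limit.

The lower bounds rest on a Hellinger inequality, Theorem 4.1. It says that a change of the step distribution below $b\gamma_n$, for any $b<1$, is invisible at the relevant order once a few moments are preserved.

Sections 2 and 3 contain the notation and the two known limit results that we use. Section 4 contains our theorems and their proofs. It ends with a comparison with earlier work.

## 2. Preliminaries I

The letter $C$ denotes a constant that may change from line to line. For $\alpha>2$ we put
$$\delta=\alpha/2-1,\qquad \ell=\lfloor\alpha/2\rfloor+1 .$$
Thus $\gamma_n^2=2\delta n\log n$, $\;2\le\ell<\alpha$ and $\ell-1>\delta$.

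### 2.1. Classes of step distributions

A distribution is *non-singular* if its absolutely continuous part is not zero. It is *regularly varying* with index $\alpha$ if $x^\alpha\,\mathbb P(|X|>x)$ is slowly varying and $\mathbb P(\pm X>x)/\mathbb P(|X|>x)$ has a limit $p_\pm$ as $x\to\infty$. In this case
$$k_n/p=n^{-\delta+o(1)}. \tag{2.1}$$

For $\beta>0$ and $A\ge1$, the *Hall class* $\mathcal H(\beta,A)$ consists of the standardized distributions on $[-A,\infty)$ such that, for some $c_F>0$ and $\alpha_F>2$,
$$\overline F(x)=c_Fx^{-\alpha_F}(1+r_F(x)),\qquad |r_F(x)|\le Ax^{-\beta},\qquad x\ge A. \tag{2.2}$$

We also use the two subexponential families in the Gumbel domain that are treated in [9]. With $c,\lambda>0$ and real $\xi_1,\xi_2$, they are
$$\begin{aligned}
\mathrm{LN}(\gamma),\ \gamma>1:&\qquad \overline F(x)\sim c\,x^{\xi_1}(\log x)^{\xi_2}e^{-\lambda(\log x)^\gamma},\\
\mathrm{WE}(\tau),\ 0<\tau<1:&\qquad \overline F(x)\sim c\,x^{\xi_1}e^{-\lambda x^\tau}.
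\end{aligned}$$

### 2.2. Distances between samples

We write $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d_{TV}^2\le H^2\le2d_{TV}$ and that $H^2$ is subadditive over products. Since the sums are functions of the steps,
$$d_{TV}(P_F,P_G)^2\le p\,H^2(F^{*n},G^{*n}),\qquad d_{TV}(P_F,P_G)\le d_{TV}(F^{\otimes np},G^{\otimes np}). \tag{2.3}$$
The two error probabilities of any test between $P$ and $Q$ add up to at least $1-d_{TV}(P,Q)$.

### 2.3. Matching moments

Let $\nu\ne0$ be a finite absolutely continuous measure with bounded support. The matrix $(\int x^{i+j}d\nu)_{0\le i,j\le\ell}$ is positive definite. Hence for each $z\in\mathbb R^{\ell+1}$ there is a polynomial $q$ with
$$\int x^jq\,d\nu=z_j\quad(0\le j\le\ell),\qquad \sup_{\operatorname{supp}\nu}|q|\le C|z|. \tag{2.4}$$

**Example 2.1.** Let $F$ and $F'$ have finite absolute moments of order $\ell$, and let $F$ be non-singular. Choose $\nu\le F$ as above and put
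$$G=F|_{[-y,y]}+F'|_{(y,\infty)}+q\nu,$$
where $q$ gives $G$ the same moments of orders $0,\ldots,\ell$ as $F$. For large $y$ we have $|q|\le1/2$ on the support of $\nu$. Then $G$ is a non-singular distribution that is bounded below and has the right tail of $F'$ beyond $y$. In particular, $G$ can have bounded support.

## 3. Preliminaries II: large deviations and normal coupling

The subexponential approximation above $\gamma_n$ is due to A.V. and S.V. Nagaev.

**Theorem 3.1** ([10]; see [9, Theorem 3.5]). *If $F$ is standardized and regularly varying with index $\alpha>2$, then for every $b>1$,*
$$\sup_{x\ge b\gamma_n}\Big|\frac{\mathbb P(\pm S_n>x)}{n\,\mathbb P(|X|>x)}-p_\pm\Big|\to0.$$

Our step distributions will often depend on $n$. The following coupling gives bounds that are uniform in them.

**Theorem 3.2** (Sakhanenko [12]). *Let $s>2$, and let $R=Y_1+\cdots+Y_n$ be a sum of independent centered variables with $\operatorname{var}(R)=\sigma^2$. One can construct $R$ together with a standard normal $Z$ such that*
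$$\mathbb E|R-\sigma Z|^s\le C_s\sum_i\mathbb E|Y_i|^s,$$
*where $C_s$ depends only on $s$.*

Suppose that $R$ has at most $n$ standardized summands with $\mathbb E|Y_i|^s\le B$, and let $b>1$. Splitting according to whether $|\sigma Z|>\sqrt b\,x$ gives
$$\mathbb P(|R|>bx)\le e^{-bx^2/(2n)}+C(s,b,B)\,nx^{-s},\qquad x>0. \tag{3.1}$$
At $x=\gamma_n$ the exponential term equals $n^{-b\delta}$. For all $x\ge\gamma_n$ it is at most $n^{-\delta}e^{-(b-1)x^2/(2n)}\le Cnx^{-\alpha}$.

We write $\overline\Phi$ for the standard normal tail.

## 4. Main results

### 4.1. A Hellinger bound for changes of the steps below $\gamma_n$

Fix $\alpha>2$. We call a sequence $(F_n)$ of distributions *admissible* if:

- for large $n$, $F_n$ dominates a fixed non-zero absolutely continuous measure;
- $\limsup_n\int|x|^s\,dF_n<\infty$ for every $0<s<\alpha$;
- $\sqrt n\int x\,dF_n\to0$ and $\int x^2\,dF_n\to1$.

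**Theorem 4.1.** *Let $(F_n)$ and $(G_n)$ be admissible, $b\in(0,1)$ and $\rho_n\in(0,1]$. Assume that, for large $n$,*

*(a) $F_n$ and $G_n$ coincide outside $[-b\gamma_n,b\gamma_n]$;*

*(b) $|F_n-G_n|\le\rho_n(F_n+G_n)$ as measures;*

*(c) $\int x^j\,d(F_n-G_n)=O(\rho_nn^{(j-s)/2})$ for $j=1,\ldots,\ell$ and every $s<\alpha$.*

*Then, for some $c=c(\alpha,b)>0$,*
$$H^2(F_n^{*n},G_n^{*n})=O(\rho_n^2\,n^{-\delta-c}).$$

**Proof.** We drop the index $n$ from $F_n,G_n,\rho_n$. We will bound the Fisher information of $S_n$ along the path $F_t=(1-t)F+tG$, $0<t<1$. Put
$$a=(1-b)/2,\qquad v=b\gamma_n,\qquad w=(1-a)\gamma_n,\qquad r=\lceil\alpha\rceil .$$
Choose $s\in(r-1,\alpha)$ and $\eta>0$ such that $\zeta=(\alpha-s)/2+s\eta$ satisfies $\zeta+\eta\le a^2\delta/8$. Set
$$h=n^{1/2-\eta},\qquad \lambda=nh^{-s}=n^{-\delta+\zeta}.$$
Let the steps have law $F_t$, and write $R=X_2+\cdots+X_n$. All bounds below hold for large $n$, uniformly in $t$. The symbol $e_n$ stands for positive sequences that decay faster than every power of $n$.

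*Step 1: smoothing.* The law $F_t$ dominates one of two fixed non-zero measures with bounded densities. The convolution square of such a density is continuous. Hence $F_t*F_t\ge\kappa f(x)\,dx$, where $\kappa>0$ is fixed and $f$ is one of two fixed affine images of the probability density proportional to $e^{-1/(1-x^2)}\mathbf 1(|x|<1)$.

Group the summands of $R$ in pairs. Each pair sum can be generated by a coin toss that selects the density $f$ with probability $\kappa$. Put $N=\lfloor\kappa n/(4r)\rfloor$. Outside an event of exponentially small probability, at least $rN$ tosses select $f$. So the law of $R$ is within $e_n$ in total variation of the law of
$$\widetilde R=\xi_1+\cdots+\xi_{rN}+R',$$
where all terms are independent and the $\xi_i$ have density $f$.

Divide the $\xi_i$ into $r$ groups of size $N$. Let $V_j$ be the average of $-(f'/f)(\xi_i)$ over the $j$th group. The variable $(f'/f)(\xi_1)$ is centered and has all moments. Thus the $V_j$ are independent, and $\mathbb E|V_j|^q=O(n^{-q/2})$ for every $q\ge1$.

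For bounded Borel $\psi$ put $T\psi(y)=\mathbb E\psi(y+\widetilde R)$. Let each derivative act on the density of a variable from a different group, and average over the choices. This gives
$$(T\psi)^{(j)}(y)=\mathbb E[\psi(y+\widetilde R)V_1\cdots V_j],\qquad j\le r. \tag{4.1}$$
Taking $j=1$ and indicators of half-lines shows that the density of $\widetilde R$ is at most $Cn^{-1/2}$.

If $0\le\psi\le n^2$, then (4.1) and the moment bounds yield
$$|(T\psi)'|\le h^{-1}T\psi+n^2\,\mathbb E\big[|V_1|;|V_1|>1/h\big]\le h^{-1}(T\psi+e_n).$$
Hence $T\psi(y)\le e^4(T\psi(y')+e_n)$ for $|y|,|y'|\le2h$. Integrating over $y'$ with respect to $F_t$, we obtain
$$\sup_{|y|\le2h}T\psi(y)\le C\,\mathbb E\psi(S_n)+e_n. \tag{4.2}$$

*Step 2: larger shifts.* We have $\mathbb ER=o(\sqrt n)$ and $\sigma^2=\operatorname{var}(R)\sim n$. By Theorem 3.2, $\mathbb P(|R-\mathbb ER-\sigma Z|>h)\le C\lambda$. Therefore
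$$\mathbb P(|R|>a\gamma_n)\le n^{-a^2\delta+o(1)}+C\lambda\le Cn^{-a^2\delta/2}. \tag{4.3}$$
Similarly, uniformly for $|x|\le w$,
$$\mathbb P(|\widetilde R-x|\le2h)\ge hn^{-1/2-(1-a)^2\delta+o(1)}-C\lambda-e_n\ge hn^{-1/2-(1-a)\delta},$$
because $\zeta+\eta<a\delta$. For $0\le\psi\le n^2$ it follows that
$$\frac1{4h}\int_{-2h}^{2h}T\psi(y)\,dy\ge\tfrac14n^{-1/2-(1-a)\delta}\int_{-w}^w\psi(x)\,dx.$$
Combining this with (4.2) and the bound on the density of $\widetilde R$ gives
$$\sup_{y\in\mathbb R}T(\psi\mathbf 1_{[-w,w]})(y)\le Cn^{(1-a)\delta}\,\mathbb E\psi(S_n)+e_n. \tag{4.4}$$

*Step 3: the score of the sum.* Let $B_t\ge\rho$ be a bound for $|d(G-F)/dF_t|$, and put $g=B_t^{-1}d(G-F)/dF_t$. Then $|g|\le1$, $\mathbb Eg(X)=0$, and $g$ vanishes outside $[-v,v]$. Define $\varphi$, with $|\varphi|\le n$, and $I$ by
$$\varphi(S_n)=\mathbb E\Big[\sum_ig(X_i)\,\Big|\,S_n\Big],\qquad I=\mathbb E\varphi(S_n)^2=\mathbb E\Big[\varphi(S_n)\sum_ig(X_i)\Big].$$
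Write $g=g_0+g_1$ with $g_0=g\mathbf 1_{[-h,h]}$. We split the last expectation into three parts.

For the first part, assumption (c) and the bound on the $s$th moment give
$$|\mathbb E[g_0(X)X^j]|\le\begin{cases}Ch^{j-s},&0\le j\le\ell,\\ C,&\ell<j<r,\end{cases}\qquad \mathbb E|g_0(X)X^r|\le Ch^{r-s}.$$
By (4.1), Cauchy–Schwarz and (4.2) with $\psi=\varphi^2$,
$$|(T\varphi)^{(j)}(y)|\le Cn^{-j/2}\sqrt I+e_n,\qquad |y|\le h,\quad 0\le j\le r.$$
Taylor's formula at 0, with remainder of order $r$, now yields
$$n\,|\mathbb E[g_0(X_1)\varphi(S_n)]|\le C\big(\lambda+n^{(1-\ell)/2}\big)\sqrt I+e_n.$$

For the second part, note that $n\,\mathbb P(|X|>h)\le C\lambda$. Condition on $X_1$, and use Cauchy–Schwarz and (4.4). This gives
$$n\,\big|\mathbb E[g_1(X_1)\varphi(S_n);|S_n|\le w]\big|\le C\lambda\,n^{(1-a)\delta/2}\sqrt I+e_n.$$

For the third part, let $U$ count the steps with $h<|X_i|\le v$. If $|X_1|\le v$ and $|S_n|>w$, then $|R|>a\gamma_n$. Writing $U^2=U(U-1)+U$ and using (4.3), we get
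$$\mathbb E[U^2;|S_n|>w]\le C\lambda^2+C\lambda n^{-a^2\delta/2}\le C\lambda n^{-a^2\delta/2}.$$
Since $|\sum_ig_1(X_i)|\le U$, it follows that
$$\Big|\mathbb E\Big[\varphi(S_n)\sum_ig_1(X_i);|S_n|>w\Big]\Big|\le C\big(\lambda n^{-a^2\delta/2}\big)^{1/2}\sqrt I.$$

We add the three bounds and solve for $I$:
$$I\le C\big(n^{1-\ell}+\lambda^2n^{(1-a)\delta}+\lambda n^{-a^2\delta/2}\big)\le Cn^{-\delta-2c},$$
where $2c=\min(\ell-1-\delta,\,a^2\delta/4)>0$.

*Step 4: integration along the path.* The density of $F_t^{*n}$ with respect to $(F+G)^{*n}$ is a polynomial in $t$, with logarithmic derivative $B_t\varphi$. By Minkowski's inequality,
$$H(F_{t_0}^{*n},F_{t_1}^{*n})\le Cn^{-\delta/2-c}\int_{t_0}^{t_1}B_t\,dt.$$
If $\rho\le1/2$, then $F_t\ge(F+G)/4$. We take $B_t=4\rho$ and integrate over $(0,1)$.

If $\rho>1/2$, we take $B_t=1/\min(t,1-t)$ and integrate over $[n^{-\alpha},1-n^{-\alpha}]$. The integral is $O(\log n)$. The two remaining pieces are negligible, since $H^2(F^{*n},F_t^{*n})\le2nt$, and likewise at the other end. $\square$

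### 4.2. Optimal testing via the maximum random walk

**Theorem 4.2.** *Let $F$ be standardized, non-singular and regularly varying with index $\alpha>2$. Let $G$ be non-singular, with a finite absolute moment of some order $\alpha'>\alpha$ and the same moments as $F$ of all integer orders $j\le\alpha/2+1$. Define $k_n$ from $F$ by (1.1). Then, for every sequence $(p_n)$ of positive integers,*
$$d_{TV}(P_F,P_G)=1-e^{-k_n}+o(1).$$
*If $(k_n)$ is bounded, this value is attained up to $o(1)$ by the event $\{\max_i|S_{ni}|>b_n\gamma_n\}$, for some $b_n\downarrow1$.*

**Proof.** Passing to subsequences, we may assume that $k_n\to k\in[0,\infty]$. Suppose first that $k<\infty$.

Fix $b>1$. By Theorem 3.1, the probability of $\{|S_n|>b\gamma_n\}$ under $F$ is asymptotic to $b^{-\alpha}k_n/p$. Under $G$ it is $o(k_n/p)$, by (2.1) and (3.1) with $s=\alpha'$. Hence
$$(P_F-P_G)\big(\max_i|S_{ni}|>b\gamma_n\big)\to1-e^{-b^{-\alpha}k}.$$
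Letting $b\downarrow1$ gives the lower bound. A diagonal choice of $b_n$ gives the assertion about the maximum.

Now fix $b\in(0,1)$, and let $F_n,G_n$ be the laws $F,G$ conditioned on $[-b\gamma_n,b\gamma_n]$. For $j\le\ell<s<\alpha$, conditioning changes the $j$th moments by $O(\gamma_n^{j-s})$. So both sequences are admissible, and Theorem 4.1 applies with $\rho_n=1$. Since $p\le n^{\delta+o(1)}$, we get $d_{TV}(P_{F_n},P_{G_n})\to0$.

By the second inequality in (2.3),
$$d_{TV}(P_F,P_{F_n})\le1-F([-b\gamma_n,b\gamma_n])^{np}\to1-e^{-b^{-\alpha}k},$$
and $d_{TV}(P_G,P_{G_n})\le Cnp\,\gamma_n^{-\alpha'}\to0$. The triangle inequality and $b\uparrow1$ give the upper bound.

If $k=\infty$, discard observations so that $k_n$ converges to an arbitrarily large finite number. Discarding cannot increase $d_{TV}$, so $d_{TV}(P_F,P_G)\to1$. $\square$

**Remark 4.3.** By Example 2.1, $G$ may have bounded support or any regularly varying right tail with index above $\alpha$. If $k_n\to0$, no statistic distinguishes these fixed laws from $F$. If $\liminf k_n<\infty$, no estimator of the tail index is consistent both at $F$ and at such a regularly varying $G$.

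The proof also shows that Theorem 4.1 fails for every $b>1$. Otherwise, for $0<k<\infty$, the upper bound $1-e^{-b^{-\alpha}k}$ would contradict the lower bound.

**Example 4.4.** For $2<\alpha<4$ only the mean and variance must agree, so $G$ may be standard normal. Let $F$ be the standardized Student law with density $(2/\pi)(1+x^2)^{-2}$, and let $p\sim y\sqrt n\,(\log n)^{3/2}$. The total variation distance between the law of $(S_{ni}/\sqrt n)_{i\le p}$ and that of a standard normal sample converges to $1-e^{-4y/(3\pi)}$.

### 4.3. Optimal estimation of the tail index

Fix a non-singular $F_0\in\mathcal H(\beta,A_0)$, with parameters $c_0$ and $\alpha$ in (2.2). Define $k_n$ from $F_0$, and put
$$u_n=\max\big(\gamma_n,(np)^{1/(\alpha+2\beta)}\big),\qquad m_n=np\,\overline F_0(u_n)\sim\min\big(k_n,\,c_0(np)^{2\beta/(\alpha+2\beta)}\big).$$
Consider the neighborhoods
$$\mathcal H_n(\varepsilon)=\Big\{F\in\mathcal H(\beta,A):\ |\alpha_F-\alpha|\le\varepsilon,\ \big|\overline F(u_n)/\overline F_0(u_n)-1\big|\le\varepsilon\Big\}$$
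and the minimax risk
$$\mathcal R_n(z,\varepsilon)=\inf_{\widehat\alpha}\ \sup_{F\in\mathcal H_n(\varepsilon)}P_F\big(\sqrt{m_n}\,|\widehat\alpha-\alpha_F|>\alpha z\big).$$
The infimum runs over all estimators based on $S_{n1},\ldots,S_{np}$.

**Theorem 4.5.** *Let $A$ be sufficiently large, depending on $F_0$, $\beta$ and $A_0$. Assume $k_n\to\infty$.*

*(1) The local minimax rate is $m_n^{-1/2}$. That is, there is $z_0>0$ with $\liminf_n\mathcal R_n(z_0,\varepsilon)\ge1/4$ for all $\varepsilon>0$, and*
$$\lim_{z\to\infty}\lim_{\varepsilon\downarrow0}\limsup_n\mathcal R_n(z,\varepsilon)=0.$$

*(2) If $np=o(\gamma_n^{\alpha+2\beta})$, then $m_n=k_n$ for large $n$, and for every $z>0$,*
$$\lim_{\varepsilon\downarrow0}\liminf_n\mathcal R_n(z,\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_n\mathcal R_n(z,\varepsilon)=2\overline\Phi(z).$$

In the proof we write $u=u_n$ and $m=m_n$. We have $m\to\infty$ and $\sqrt m\,u^{-\beta}=O(1)$. In case (2), $\sqrt m\,u^{-\beta}\to0$.

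#### 4.3.1. Proof of the lower bounds

For $v\to\infty$ and $0\le\theta\to0$, define
$$e^{K(\theta)}=\mathbb E_{F_0}[(X/v)^\theta\mid X>v],\qquad w_\theta(x)=(x/v)^\theta e^{-K(\theta)}.$$
Let $G_\theta$ be the distribution that equals $F_0$ on $(-\infty,v]$ and $w_\theta F_0$ on $(v,\infty)$. For large $v$ we have $\overline F_0(vy)/\overline F_0(v)\le2y^{-\alpha}$ for all $y\ge1$. Hence $0\le K(\theta)\le C\theta$, and
$$\int_{(v,\infty)}(x/v)^j|w_\theta-1|\,dF_0\le C\theta\,\overline F_0(v),\qquad 0\le j\le\ell. \tag{4.5}$$
Integration by parts gives, for $x\ge A_0$,
$$\begin{aligned}
\int_{(x,\infty)}w_\theta\,dF_0&=v^{-\theta}e^{-K(\theta)}\Big(x^\theta\overline F_0(x)+\theta\int_x^\infty y^{\theta-1}\overline F_0(y)\,dy\Big)\\
&=c_\theta x^{\theta-\alpha}(1+r_\theta(x)).
\end{aligned} \tag{4.6}$$
Here $c_\theta=c_0v^{-\theta}e^{-K(\theta)}\alpha/(\alpha-\theta)$, and $r_\theta(x)$ is a weighted average of the values $r_{F_0}(y)$, $y\ge x$. In particular, $|r_\theta(x)|\le A_0x^{-\beta}$.

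We treat separately the indices $n$ with $u=\gamma_n$ and those with $u>\gamma_n$.

**The case $u=\gamma_n$.** Fix $b\in(0,1)$ and $t\ge0$. Put $v=b\gamma_n$ and $\theta=t\alpha/\sqrt{k_n}$. The law $G_\theta$ need not belong to the model, so we construct a member of the model whose sums cannot be distinguished from those of $G_\theta$. Choose $\nu\le F_0$ as in Section 2.3, with support in $[-A,A]$, and set
$$F_\theta=F_0|_{(-\infty,A]}+w_\theta F_0|_{(A,\infty)}+q_\theta\nu.$$
The polynomial $q_\theta$ gives $F_\theta$ the same moments of orders $0,\ldots,\ell$ as $F_0$.

On $(A,v]$ we have $0\le1-w_\theta\le\min(1,C\theta\log n)$. Also, $\int_{(A,\infty)}x^\ell\,dF_0$ is small for large $A$. By (2.4) and (4.5), we can therefore fix $A$, independently of $b$ and $t$, such that
$$\sup_{\operatorname{supp}\nu}|q_\theta|\le\min(1/2,C\theta\log n)$$
for large $n$. Thus $F_\theta$ is a standardized distribution. By (4.6), it has index $\alpha-\theta$ and belongs to $\mathcal H_n(\varepsilon)$ for large $n$.

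For $t>0$ we apply Theorem 4.1 to $F_\theta$ and $G_\theta$, with $\rho_n=\min(1,C\theta\log n)$. Conditions (a) and (b) follow from the construction. By (4.5), the $j$th moments of the two laws differ by $O(\theta v^{j-\alpha})$ for $j\le\ell$. This gives (c) and the required mean and variance of $G_\theta$. Both laws dominate $\nu/2$, and their moments of each order $s<\alpha$ are bounded because $w_\theta(x)\le x^\theta$. Hence, by (2.1),
$$d_{TV}(P_{F_\theta},P_{G_\theta})^2\le Cp\,\theta^2(\log n)^2n^{-\delta-c}\to0. \tag{4.7}$$
For $t=0$ the two laws coincide.

Let $\theta,\theta'$ correspond to $t<t'$. The log-likelihood ratio of $G_{\theta'}^{\otimes np}$ with respect to $G_\theta^{\otimes np}$ is
$$\sum_{i\le np:\ X_i>v}\big[(\theta'-\theta)\log(X_i/v)-K(\theta')+K(\theta)\big].$$
The number of terms is binomial, with mean asymptotic to $b^{-\alpha}k_n$. Under $G_\theta$ and given $X>v$, the variable $\log(X/v)$ has mean $K'(\theta)$, variance $K''(\theta)$ and a bounded third moment. Moreover, $K''\to\alpha^{-2}$ uniformly on $[0,\theta']$.

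By Lyapunov's theorem, the log-likelihood ratio converges in law under $G_\theta^{\otimes np}$ to $N(-\sigma^2/2,\sigma^2)$, where $\sigma=b^{-\alpha/2}(t'-t)$. So the total variation distance of the two product measures tends to $1-2\overline\Phi(\sigma/2)$. With (2.3) and (4.7) we obtain
$$\liminf_n\big(1-d_{TV}(P_{F_\theta},P_{F_{\theta'}})\big)\ge2\overline\Phi\big(b^{-\alpha/2}(t'-t)/2\big).$$

Take $z'>z$ and $t_j=2z'j$ for $j=0,\ldots,j_*$. Denote the corresponding laws $P_{F_\theta}$ by $P_j$. For any estimator put $\widehat t=\sqrt{k_n}(\alpha-\widehat\alpha)/\alpha$. Then
$$P_j(\widehat t>t_j+z')+P_{j+1}(\widehat t\le t_{j+1}-z')\ge2\overline\Phi(b^{-\alpha/2}z')-o(1).$$
Summing over $j<j_*$ gives
$$\max_jP_j(|\widehat t-t_j|>z)\ge\frac{j_*}{j_*+1}\,2\overline\Phi(b^{-\alpha/2}z')-o(1).$$
Let $n\to\infty$, and then $j_*\to\infty$, $z'\downarrow z$ and $b\uparrow1$. We obtain $\liminf_n\mathcal R_n(z,\varepsilon)\ge2\overline\Phi(z)$, which exceeds $1/4$ for $z\le1$.

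**The case $u>\gamma_n$.** Here $m\sim c_0u^{2\beta}$. We use the two-point method of Hall and Welsh [8], adjusted to preserve the mean and variance. Put $v=u$ and $\theta=tu^{-\beta}$, with $t>0$ small, and let
$$G(dx)=G_\theta(dx)+q(x/u)\mathbf 1(u/2<x\le u)\,F_0(dx).$$
The quadratic polynomial $q$ is chosen so that $G$ has mass 1, mean 0 and variance 1. On $(1/2,1]$ the measures $F_0(u\,\cdot)/\overline F_0(u)$ converge weakly to $\alpha x^{-\alpha-1}dx$, so their moment matrices converge to an invertible matrix. By (4.5), $|q|\le C\theta$ on $[1/2,1]$. Hence $G$ is a distribution for large $n$.

For $x\ge u$ the tail of $G$ is given by (4.6). For $A\le x<u$ it equals $\overline F_0(x)(1+O(\theta))$. Since $\theta\log u\to0$, in this range
$$|r_G(x)|\le A_0x^{-\beta}+C\theta\big(1+\log(u/x)\big)\le(A_0+Ct)x^{-\beta}.$$
Thus $G\in\mathcal H_n(\varepsilon)$ for large $n$, if $A\ge A_0+1$ and $t$ is small. Moreover,
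$$d_{TV}(P_G,P_{F_0})^2\le np\int(dG/dF_0-1)^2dF_0\le Cm\theta^2\le Ct^2.$$
Choose $t$ so that this bound is at most $1/4$. Every estimator then has error at least $\theta/2$ with probability at least $1/4$ under one of the two laws. Since $\sqrt m\,\theta\to t\sqrt{c_0}$, the lower bound in (1) follows. $\square$

#### 4.3.2. Proof of the upper bounds

By a diagonal argument, it suffices to treat $\mathcal H_n=\mathcal H_n(\varepsilon_n)$ for an arbitrary sequence $\varepsilon_n\to0$. The constants below do not depend on this sequence.

Evaluating (2.2) at a fixed large $x$ shows that $c_F$ is bounded on $\mathcal H_n$. So, for large $n$, the absolute moments of each order $s<\alpha$ are bounded on $\mathcal H_n$. Put
$$\vartheta_F=\big(c_Fu^{-\alpha_F}/\overline F_0(u),\ \alpha_F\big).$$
Then $\vartheta_F\to(1,\alpha)$ uniformly on $\mathcal H_n$.

Fix $\eta\in(0,1)$ and an integer $d>\alpha+\beta$. A *test function* is a smooth function $\psi$ that vanishes on $(-\infty,1+3\eta]$ and has bounded derivatives of each order at least 1. Define
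$$\mu_\psi(F)=\frac pm\,\mathbb E_F\psi(S_n/u),\qquad M_\psi(\vartheta)=\vartheta_1\int_1^\infty\psi'(x)x^{-\vartheta_2}dx,$$
$$\Delta(F,G)=\max_{t=1,\ldots,d}\big|\mathbb E_Fe^{itS_n/u}-\mathbb E_Ge^{itS_n/u}\big|.$$
Theorem 3.1 gives no rate for the approximation of $\mu_\psi(F)$ by $M_\psi(\vartheta_F)$, whereas we need accuracy $m^{-1/2}$. The next lemma shows that the approximation errors of two laws nearly cancel when $\Delta(F,G)$ is small.

**Lemma 4.6.** *For every test function $\psi$ and every $\zeta>0$, uniformly for $F,G\in\mathcal H_n$,*
$$\mu_\psi(F)-\mu_\psi(G)=M_\psi(\vartheta_F)-M_\psi(\vartheta_G)+o(|\vartheta_F-\vartheta_G|)+O\big(u^{-\beta}+u^\zeta\Delta(F,G)\big).$$
*Moreover, $\mu_\psi(F)\to M_\psi(1,\alpha)$ uniformly on $\mathcal H_n$.*

**Proof.** We may assume $\zeta<\alpha-2$. Put
$$\omega=|\vartheta_F-\vartheta_G|+u^{-\beta},\qquad D(x)=\frac{\overline F(ux)-\overline G(ux)}{\overline F_0(u)}.$$
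The function $D$ vanishes below $-A/u$ and is $O(u^\alpha)$ on $[-A/u,A/u]$. By (2.2), $|D(x)|\le C\omega x^{-\alpha-\beta-1}$ on $[A/u,\eta]$, and $|D(x)|\le C\omega x^{-2}$ on $[\eta,\infty)$. Hence
$$\int_{-\infty}^\eta|x|^d|D(x)|\,dx+\int_\eta^\infty|D(x)|\,dx\le C\omega. \tag{4.8}$$

We first bound the numbers $D_j=\int_{-\infty}^\eta x^jD(x)\,dx$, $0\le j<d$. Let $\phi_F$ denote the characteristic function of $F$. For $t=1,\ldots,d$, integration by parts and (4.8) give
$$\frac{\phi_F(t/u)-\phi_G(t/u)}{it\,\overline F_0(u)}=\int e^{itx}D(x)\,dx=\sum_{j<d}\frac{(it)^j}{j!}D_j+O(\omega).$$
At these points both characteristic functions are $1+O(u^{-2})=1+o(1/n)$. Therefore $\phi_F^n-\phi_G^n=n(\phi_F-\phi_G)(1+o(1))$ there. Inverting a fixed Vandermonde matrix, we obtain
$$\max_{j<d}|D_j|\le C\big(\omega+n^{-1}u^\alpha\Delta(F,G)\big). \tag{4.9}$$

Let $R$ have the law $n^{-1}\sum_{j=0}^{n-1}F^{*j}*G^{*(n-1-j)}$, and put $\Psi(x)=\mathbb E\psi(x+R/u)$. Telescoping $F^{*n}-G^{*n}$ and integrating by parts gives
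$$\mu_\psi(F)-\mu_\psi(G)=\int\Psi'(x)D(x)\,dx.$$
We have $\sup|\Psi'-\psi'|\le C\sqrt n/u\to0$. By (2.2) and (4.8), the integral over $(\eta,\infty)$ equals
$$M_\psi(\vartheta_F)-M_\psi(\vartheta_G)+O(u^{-\beta})+o(\omega).$$
For $x\le\eta$ and $1\le j\le d+1$, inequality (3.1) with $s=\alpha-\zeta$ gives
$$|\Psi^{(j)}(x)|\le C\,\mathbb P(R>(1+2\eta)u)\le Cnu^{\zeta-\alpha}\to0.$$
Expand $\Psi'$ at 0, and use (4.8) and (4.9). The integral over $(-\infty,\eta]$ is then bounded in modulus by
$$Cnu^{\zeta-\alpha}\big(\omega+n^{-1}u^\alpha\Delta(F,G)\big)=o(\omega)+Cu^\zeta\Delta(F,G).$$
This proves the first assertion.

Theorem 3.1 and dominated convergence give $\mu_\psi(F_0)\to M_\psi(1,\alpha)$. Fix $s\in(2,\min(3,\alpha))$. Since $F$ and $F_0$ are standardized, $\Delta(F,F_0)\le Cnu^{-s}\le Cu^{2-s}$. The first assertion, with $G=F_0$ and $\zeta<s-2$, now gives the second. $\square$

*Construction of the estimator.* Choose a smooth $\chi$ with values in $[0,1]$ that is 0 on $(-\infty,1+3\eta]$ and 1 on $[1+4\eta,\infty)$. Put $\psi(x)=(\chi(x),\chi(x)\log x)^\top$, and write $\mu$ and $M$ for the vectors $\mu_\psi$ and $M_\psi$. Let
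$$\widehat\mu=\frac1m\sum_{j=1}^p\psi(S_{nj}/u),\qquad Z_n=\sqrt m\,(\widehat\mu-\mu(F)).$$
Products of the components of $\psi$ are test functions, and $m/p\to0$. By Lemma 4.6 and Lyapunov's theorem with fourth moments, along any sequence of true laws $F\in\mathcal H_n$,
$$Z_n\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=\int_1^\infty\psi(x)\psi(x)^\top\alpha x^{-\alpha-1}dx.$$
Let $J$ be the Jacobian of $M$ at $(1,\alpha)$. As $\eta\downarrow0$,
$$J\to\begin{pmatrix}1&0\\1/\alpha&-1/\alpha^2\end{pmatrix},\qquad \Sigma\to\begin{pmatrix}1&1/\alpha\\1/\alpha&2/\alpha^2\end{pmatrix}.$$
So $J$ is invertible for small $\eta$, and $\sigma_\eta^2=(J^{-1}\Sigma J^{-\top})_{22}\to\alpha^2$. Fix such an $\eta$.

Choose $\widehat F\in\mathcal H_n$ that minimizes, to within 1, the criterion
$$Q(G)=\sqrt m\,|\widehat\mu-\mu(G)|+\sqrt p\max_{t=1,\ldots,d}\Big|\frac1p\sum_{j=1}^pe^{itS_{nj}/u}-\mathbb E_Ge^{itS_n/u}\Big|.$$
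The criterion depends on $G$ through finitely many numbers. Thus $\widehat F$ can be selected measurably from a countable subset of $\mathcal H_n$. Our estimator $\widehat\alpha$ is the second coordinate of
$$\widehat\vartheta=\vartheta_{\widehat F}+J^{-1}\big(\widehat\mu-\mu(\widehat F)\big).$$

*Its limit distribution.* Under the true law $F$, the variable $Q(F)$ is bounded in probability, and
$$\sqrt m\,|\mu(F)-\mu(\widehat F)|+\sqrt p\,\Delta(F,\widehat F)\le2Q(F)+1.$$
Since $m/p\le Cu^{2-\alpha}$, we have $u^\zeta p^{-1/2}=o(m^{-1/2})$ for $\zeta<\delta$. Lemma 4.6 therefore gives
$$\mu(F)-\mu(\widehat F)=J(\vartheta_F-\vartheta_{\widehat F})+o(|\vartheta_F-\vartheta_{\widehat F}|)+O(u^{-\beta})+o_P(m^{-1/2}).$$
It follows first that $|\vartheta_F-\vartheta_{\widehat F}|=O_P(m^{-1/2})$, and then that
$$\sqrt m\,(\widehat\vartheta-\vartheta_F)=J^{-1}Z_n+O(\sqrt m\,u^{-\beta})+o_P(1).$$
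The middle term is bounded by a constant, which proves the upper bound in (1). In case (2) it tends to zero, so
$$\limsup_n\mathcal R_n(z,\varepsilon_n)\le2\overline\Phi(\alpha z/\sigma_\eta).$$
Letting $\eta\downarrow0$ completes the proof of Theorem 4.5. $\square$

**Remark 4.7.** The estimator uses the class $\mathcal H_n$ and the level $u_n$, as the local minimax formulation permits. We do not claim adaptation to unknown $\beta$, nor a fast algorithm.

#### 4.3.3. The blocks of a random walk

Cut one walk of length $N=np$ into blocks of length $n$, as in [9, Section 4.3.2], and observe the block sums. For a non-singular law in a Hall class, $k_n$ is of order $N(n\log n)^{-\alpha/2}$. Theorems 4.2 and 4.5 give the following necessary and sufficient conditions. The second row assumes $k_n\to\infty$.

| Goal | Number of blocks | Block length |
|---|---|---|
| A consistent test against $G$ of Theorem 4.2 | $n^{\alpha/2-1}(\log n)^{\alpha/2}=o(p)$ | $n\log n=o(N^{2/\alpha})$ |
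| The rate $N^{-\beta/(\alpha+2\beta)}$ of fully observed steps | $n^{\alpha/2+\beta-1}(\log n)^{\alpha/2+\beta}=O(p)$ | $n\log n=O(N^{2/(\alpha+2\beta)})$ |

### 4.4. Estimation in the Gumbel case via moments

**Theorem 4.8.** *Consider all standardized distributions that are bounded below and belong to $\mathrm{WE}(\tau)$ for some $\tau\in(0,1)$. An estimator of $\tau$ based on $S_{n1},\ldots,S_{np}$ that is consistent at each of them exists if and only if*
$$\log p_n/\log n\to\infty.$$
*The same statement holds for the parameter $\gamma$ of the classes $\mathrm{LN}(\gamma)$, $\gamma>1$.*

**Proof.** *Necessity.* Suppose that $p\le n^\delta$ along a subsequence, for some $\delta>0$, and put $\alpha=2\delta+2$. Apply Example 2.1 twice to the standardized uniform law. This gives non-singular members $F,G$ of the family with different shape parameters and equal moments up to order $\ell$.

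Condition both laws on $[-\gamma_n/2,\gamma_n/2]$. Since all moments are finite, this changes $P_F$ and $P_G$ by $o(1)$ in total variation along the subsequence. Theorem 4.1 applies to the conditioned laws with $\rho_n=1$, as in the proof of Theorem 4.2. Hence $d_{TV}(P_F,P_G)\to0$ along the subsequence, and no estimator is consistent at both laws.

*Sufficiency.* The cumulants of $S_n$ are $n$ times those of $X$. So there are fixed polynomials $\Pi_j$ with
$$\mathbb EX^j=\Pi_j(1/n,\mathbb ES_n,\ldots,\mathbb ES_n^j).$$
Let $\widehat M_j$ be obtained by inserting the sample moments of $(S_{ni})$. Put $\mathcal K_j=\{F:\mathbb E_FX^{2j}\le\exp(e^j)\}$.

Fix $j$. Uniformly on $\mathcal K_j$, the arguments of $\Pi_j$ are $O(n^j)$, and the sample moments have standard deviations $O(n^jp^{-1/2})$. Since $p$ grows faster than every power of $n$, we get $\widehat M_j-\mathbb EX^j\to0$ in probability, uniformly on $\mathcal K_j$. Hence there is a sequence $j_n\to\infty$, depending only on $(p_n)$, such that
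$$\sup_{F\in\mathcal K_{j_n}}P_F\big(|\widehat M_{j_n}-\mathbb EX^{j_n}|>1\big)\to0.$$

In $\mathbb EX_+^j=j\int_0^\infty x^{j-1}\overline F(x)\,dx$, bound the tail for large $x$ by its exponential factor, with $\lambda$ replaced by $\lambda/2$ and by $2\lambda$. The bounded negative part of $X$ contributes at most $C^j$ in modulus. As $j\to\infty$, this gives
$$\frac{\log\mathbb EX^j}{j\log j}\to\frac1\tau\quad\text{in }\mathrm{WE}(\tau),\qquad \frac{\log\log\mathbb EX^j}{\log j}\to\frac\gamma{\gamma-1}\quad\text{in }\mathrm{LN}(\gamma).$$
In particular, each of these laws lies in $\mathcal K_j$ for all large $j$. Take $j=j_n$, replace $\mathbb EX^j$ by $\widehat M_j$, and solve for the parameter. This gives a consistent estimator, with an arbitrary value where the formula is undefined. $\square$

**Example 4.9.** Let $p=\lceil n^{\log\log n}\rceil$. For each of these classes, $p$ lies in the range of the normal approximation in [9, Table 2]. The extremes therefore have the same limit, with the same normalization, as for normal steps. Nevertheless, the whole sample determines $\tau$ or $\gamma$ in the limit.

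### 4.5. Some related results

For directly observed steps, the optimal rate for the tail index is due to Hall and Welsh [8]. Finer risk bounds were given by Drees [5] and Novak [11]. The idea of changing the index only above a high level, used here for $G_\theta$, comes from [8]. The additional ingredient is Theorem 4.1. It lets us place this level at $b\gamma_n$ even when the resulting law lies outside the Hall class. The final correction of our estimator is Le Cam's one-step method; see [13, Section 5.7].

The closest probabilistic work is by Bobkov, Chistyakov and Götze [4]. For a fixed step law with a finite $s$th moment, they expand the relative entropy between the normalized sum and the normal law, with remainder $o((n\log n)^{-(s-2)/2})$. Their proof also cuts the line near $\sqrt{(s-2)n\log n}$. Theorem 4.1 compares two laws that may depend on $n$, and it is quadratic in their distance $\rho_n$. Both features are used in (4.7). Splitting off a smooth component and integrating by parts, as in Step 1, is a known technique; see Bally and Caramellino [2]. Berger, Birkner and Yuan [3] give a detailed description of a single walk at the transition between the normal and big-jump regimes.

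Duval and Hoffmann [7] and Duval [6] study the loss of information when a compound Poisson process is sampled at long intervals. In particular, [6] identifies regimes in which consistent estimation is impossible or the increments cannot be distinguished from normal ones. At short intervals, Aït-Sahalia and Jacod [1] obtain optimal parametric rates for jump activity indices below 2 in the presence of a Brownian component. That problem is a small-time counterpart of ours, although here the normal component is produced by the steps themselves. We are not aware of earlier versions of the formula in Theorem 4.2, the minimax risk in Theorem 4.5, or the criterion in Theorem 4.8.
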